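# Optimal Relative Loss Bounds and Polynomial-time Predictions for Kernels with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-layer network for online regression that learns its kernel. Each first-layer unit performs ridge regression, and the second layer weights a unit by its *loss bound* instead of its loss. Herbster's K-LMS-NET handles one kernel parameter and needs a tuned learning rate. Our network needs no tuning and handles any family of kernels that spans a $d$-dimensional space. On $\ell$ trials its loss exceeds the optimally tuned LMS bound of the best kernel by $O(d\ln(2+\ell/d))$. For convex combinations of $d$ kernels and outcomes in $[-1,1]$, we show that the least possible excess is $(1+o(1))\,d\ln(\ell/d)$. The weights are log-concave, so a randomized algorithm comes within a factor $2+o(1)$ of this excess in time polynomial in both $d$ and $\ell$. A deterministic polynomial-time algorithm attains the excess $d\ln\ell+O(d\ln\ln\ell)+\mathrm{poly}(d)$. We apply these results to the best width of a Gaussian kernel and to the best mixture of all widths.

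## 1 Introduction

We prove loss bounds for a two-layer network, K-RIDGE-NET, and show how to compute its predictions when the kernel has many parameters. On trial $t=1,\dots,\ell$ the learner sees a pattern $x_t\in\mathcal X$, predicts $\hat y_t$, sees an outcome $y_t\in[r_1,r_2]$, and pays $(y_t-\hat y_t)^2$. The sequence is arbitrary. We write $L(h)=\sum_t(y_t-h(x_t))^2$ for the loss of a function $h$.

For one kernel $k$ with $k(x,x)\le1$, and $h$ in its Hilbert space $\mathcal H_k$, LMS tuned with knowledge of $L(h)$ and $\|h\|_k$ has loss at most
$$B_k(h)=\big(\sqrt{L(h)}+\|h\|_k\big)^2=L(h)+2\sqrt{L(h)}\,\|h\|_k+\|h\|_k^2 .$$
This is optimal in the worst case [5]. For a family of kernels, let $B^*$ be the infimum of $B_k(h)$ over all $k$ in the family and all $h\in\mathcal H_k$. We call
$$\sum_{t=1}^{\ell}(y_t-\hat y_t)^2-B^*$$
the *price* paid by an algorithm. It is the cost of knowing neither the kernel nor the learning rate.

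Herbster's K-LMS-NET [10] runs an LMS unit for each kernel $k_\alpha$, $\alpha\in[0,1]$, and weights the units exponentially by their losses. His main theorem bounds its loss by the tuned LMS bound, taken at the worst $\alpha$ in a set $\mathcal A$, plus $2(r_2-r_1)^2\ln(1/\mu(\mathcal A))$, where $\mu$ is Lebesgue measure. The theorem requires a tuned learning rate and is vacuous for a single $\alpha$. His polynomial-time scheme isolates the roots of univariate polynomials, which confines it to one parameter.

Our architecture differs in the weights. The weight of a unit is exponential in the best bound that the LMS analysis certifies for its kernel and learning rate. This bound is convex in the kernel, and its increments dominate the losses of ridge regression.

There are three results, stated here for outcomes in $[-1,1]$.

First, we strengthen the general bound of [10]. For every family spanning a $d$-dimensional space, we deduce a price of at most $2d\ln(1+B^*/2d)+2d+1$, where $B^*\le\ell$. This takes no tuning and randomized time polynomial in $d$ and $\ell$ (Theorems 1, 2 and 6).

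Second, we determine the optimal price for convex combinations of $d$ kernels. It is $(1+o(1))\,d\ln(\ell/d)$ as $\ell/d\to\infty$, uniformly in $d$ (Theorems 3 and 4).

Third, we approximate the relevant $d$-dimensional integrals deterministically. For convex combinations this gives the price $d\ln\ell+O(d\ln\ln\ell+d^8)$, in polynomial time with an exponent independent of $d$ (Theorems 7 and 8).

### 1.1 Related Work

The standard efficient algorithms for convex combinations of $d$ kernels use group-norm regularization [12, 20]. Their bounds multiply $\|h\|$ by a factor of order $\sqrt{\ln d}$. Using the sum of the kernels multiplies it by $\sqrt d$. Our bounds leave the single-kernel terms unchanged and add a term logarithmic in $\ell$. Exponential weights on a grid also gives a price $O(d\ln\ell)$, but with $\ell^{\Theta(d)}$ units. In the batch setting, an additive dependence on the dimension of the family was proved by Srebro and Ben-David [25].

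Other online methods compete with the best kernel in a list [7, 21], or obtain $O(\sqrt\ell)$ regret over a continuum of kernels under further assumptions [28]. For one kernel without tuning, Vovk [27] obtained the leading regret term $2\|h\|\sqrt\ell$ with an additional $\frac32\ln\ell$. Since $B^*\le L(h)+2\|h\|\sqrt\ell$, our case $d=1$ lowers this to $\ln\ell$, and it also replaces $\ell$ by $L(h)$ in the leading term of the bound $B_k(h)$.

Group-norm bounds remain preferable when $d$ is very large. So do log-determinant bounds [11] when the effective dimension is small. Any such algorithm can be merged with ours at constant cost by Lemma 2.

We borrow several tools. The identity for online ridge regression is from Zhdanov and Kalnishkan [29], and the prediction rule is a form of Vovk's aggregating algorithm [26]. Convexity of the ridge objective in the kernel is standard in batch kernel learning [17]. The negative log marginal likelihood of a Gaussian process adds a concave log-determinant to that objective [19], and we gain log-concavity by omitting this term.

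From portfolio selection we take the shrinking argument [4], the Dirichlet$(\frac12)$ prior [6], and the use of log-concave sampling [13]. Our lower bound embeds linear regression, for which see [26], in kernel learning, and applies the van Trees inequality as in [8]. Deterministic integration by a Taylor polynomial of logarithmic order follows Barvinok's approach (see [3]). High-order Laplace expansions in high dimension are studied in [14].

### 1.2 Preliminaries

A kernel is *normalized* if $k(x,x)\le1$. Any kernel is normalized by dividing $k(x,x')$ by $\max(X,\sqrt{k(x,x)})\max(X,\sqrt{k(x',x')})$. If $k(x_t,x_t)\le X^2$ on the data, this only multiplies the norms in our bounds by $X$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix, and $\tau=(r_2-r_1)^2/2$. A *relative $\epsilon$-approximation* of $Z>0$ is a number in $[(1-\epsilon)Z,(1+\epsilon)Z]$. As in [10], real arithmetic, elementary functions and kernel evaluations have unit cost.

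For a symmetric function $g$ on $\mathcal X\times\mathcal X$, let $S_t[g]$ be the $t\times t$ matrix with *ones on the diagonal* and entries $g(x_i,x_j)$ elsewhere. Call $g$ *admissible* if $S_\ell[g]\succeq0$. Normalized kernels are admissible. With $\mathbf y=(y_1,\dots,y_t)^\top$, define
$$\Phi_t[g]=\sup_{v\in\mathbb R^t}\big(2v^\top\mathbf y-v^\top S_t[g]v\big),$$
which equals $\mathbf y^\top S_t[g]^{-1}\mathbf y$ when $S_t[g]\succ0$. As a supremum of affine functions, $\Phi_t$ is convex in $g$. Also, for $c>0$,
$$S_t[g']\succeq c\,S_t[g]\quad\Longrightarrow\quad\Phi_t[g']\le\Phi_t[g]/c. \tag{1}$$

**Lemma 1.** *Let $k_1,\dots,k_d$ be normalized kernels and $h_j\in\mathcal H_{k_j}$. Put $c_0=\sqrt{L(h_1+\dots+h_d)}$ and $c_j=\|h_j\|_{k_j}$. If $\theta_0,\dots,\theta_d\ge0$ sum to one, then, with $0/0=0$,*
$$\Phi_\ell\Big[\sum_{j=1}^d\theta_jk_j\Big]\le\sum_{j=0}^d\frac{c_j^2}{\theta_j}.$$
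*In particular, $\Phi_\ell[\eta k]\le L(h)/(1-\eta)+\|h\|_k^2/\eta$, and the right side equals $B_k(h)$ for some $\eta\in[0,1]$.*

*Proof.* Let $K_j$ be the Gram matrix of $k_j$, let $K_0=I$, and put $a_j=(v^\top K_jv)^{1/2}$. The reproducing property and Cauchy–Schwarz give $v^\top\mathbf y\le\sum_{j\ge0}c_ja_j$. The matrix $S_\ell$ exceeds $\sum_{j\ge0}\theta_jK_j$ by a nonnegative diagonal matrix. Now use $2c_ja_j-\theta_ja_j^2\le c_j^2/\theta_j$. For the last claim take $\eta=c_1/(c_0+c_1)$. □

**Lemma 2 ([26]).** *For every probability measure $q$ on $[r_1,r_2]$ there is $p\in[r_1,r_2]$ such that $(y-p)^2\le-\tau\ln\int e^{-(y-\gamma)^2/\tau}dq(\gamma)$ for all $y\in[r_1,r_2]$.*

## 2 The K-RIDGE-NET Algorithm

We begin with a bound for arbitrary parameter spaces and then specialize it to finite-dimensional families.

**Theorem 1.** *Let $(g_\theta)$ be a measurable family, and let $\mu$ be a probability measure with $S_\ell[g_\theta]\succ0$ almost surely. On every sequence with outcomes in $[r_1,r_2]$, Algorithm 1 satisfies*
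$$\sum_{t=1}^\ell(y_t-\hat y_t)^2\le V_\ell=-\tau\ln\int e^{-\Phi_\ell[g_\theta]/\tau}d\mu(\theta). \tag{2}$$
*Suppose that $\theta=(\alpha,\eta)$ and $g_\theta=\eta k_\alpha$, with $k_\alpha$ normalized and $0<\eta<1$. Then for every measurable set $\mathcal A$ and all functions $h_\theta\in\mathcal H_{k_\alpha}$,*
$$V_\ell\le\sup_{\theta\in\mathcal A}\left[\frac{L(h_\theta)}{1-\eta}+\frac{\|h_\theta\|_{k_\alpha}^2}{\eta}\right]+\frac{(r_2-r_1)^2}{2}\ln\frac1{\mu(\mathcal A)}. \tag{3}$$

> **Parameters:** a family $(g_\theta)$, a prior $\mu$, an outcome range $[r_1,r_2]$.
>
> **Initialization:** $V_0=0$.
>
> **for** $t=1,\dots,\ell$ **do**
>
> **Predict:** receive $x_t$. Let $\Phi_t(\theta;y)$ be the value of $\Phi_t[g_\theta]$ if $y_t=y$. Set
> $$V_t(y)=-\tau\ln\int e^{-\Phi_t(\theta;y)/\tau}d\mu(\theta),\qquad \hat y_t\in\arg\min_{p\in[r_1,r_2]}\ \max_{y\in[r_1,r_2]}\big[(y-p)^2-V_t(y)\big].$$
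>
> **Update:** receive $y_t$ and set $V_t=V_t(y_t)$.

**Algorithm 1:** K-RIDGE-NET

*Proof.* Fix $\theta$, and let $s=(g_\theta(x_i,x_t))_{i<t}$. Block inversion gives
$$\Phi_t(\theta;y)=\Phi_{t-1}[g_\theta]+\frac{(y-\gamma)^2}{\sigma^2},\qquad \gamma=s^\top S_{t-1}^{-1}(y_i)_{i<t},\quad \sigma^2=1-s^\top S_{t-1}^{-1}s\in(0,1]. \tag{4}$$
Here $\gamma$ is the ridge regression prediction of unit $\theta$. The increment in (4) is at least $(y-\bar\gamma)^2$, where $\bar\gamma$ is $\gamma$ clipped to $[r_1,r_2]$.

Apply Lemma 2 to the law of $\bar\gamma$ under the measure proportional to $e^{-\Phi_{t-1}/\tau}d\mu$. It gives a $p$ with $(y-p)^2\le V_t(y)-V_{t-1}$ for all $y$. By its definition, $\hat y_t$ has the same property. Summing over $t$ proves (2). Restricting the integral to $\mathcal A$ and applying Lemma 1 proves (3). □

Suppose $L(h_\theta)\le\hat L$ and $\|h_\theta\|\le\hat H$ on $\mathcal A$, and fix $\eta=\hat H/(\sqrt{\hat L}+\hat H)$. Then (3) implies the bound of [10, Theorem 1], with its last term divided by four. That factor comes from Lemma 2. The larger gain is that the exponent in (2) is convex on the following families.

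**Definition 1.** *A* linear family of dimension $d$ *consists of admissible functions $g_\theta=\sum_{j=1}^d\theta_jg_j$, where $\theta$ ranges over a convex body $\Theta\subset\mathbb R^d$ containing $0$. A prior with a density has* exponent $D$ *if $\mu((1-s)\theta+s\Theta)\ge s^D$ for all $\theta\in\Theta$ and $s\in(0,1)$.*

The uniform prior has exponent $d$. Any set of normalized kernels spanning a $d$-dimensional space lies in a linear family of normalized kernels, namely its closed convex hull with $0$. The learning rate needs no coordinate of its own, because $\eta g_\theta=g_{\eta\theta}$. At an interior point, $\theta/c\in\Theta$ for some $c<1$. Hence $S_\ell[g_\theta]\succeq(1-c)I$, and Theorem 1 applies.

**Theorem 2.** *For a linear family and a prior of exponent $D$, with $\Phi^*=\inf_\Theta\Phi_\ell[g_\theta]$,*
$$V_\ell\le\Phi^*+\tau D\Big[1+\ln\Big(1+\frac{\Phi^*}{\tau D}\Big)\Big]. \tag{5}$$
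*If the $g_\theta$ are normalized kernels and the prior is uniform, then simultaneously for every kernel $k$ in the family and every $h\in\mathcal H_k$,*
$$\sum_{t=1}^\ell(y_t-\hat y_t)^2\le L(h)+2\sqrt{L(h)}\,\|h\|_k+\|h\|_k^2+\tau d\Big[1+\ln\Big(1+\frac{B_k(h)}{\tau d}\Big)\Big]. \tag{6}$$

*Proof.* Take $b>\Phi^*$ and $\theta$ with $\Phi_\ell[g_\theta]\le b$. Put $s=\tau D/(b+\tau D)$. On the set $(1-s)\theta+s\Theta$ we have $S_\ell\succeq(1-s)S_\ell[g_\theta]$, so $\Phi_\ell\le b+\tau D$ there by (1). This set has measure at least $s^D$. Hence $V_\ell\le b+\tau D+\tau D\ln(1/s)$, and we let $b\downarrow\Phi^*$. For (6), Lemma 1 gives $\Phi^*\le B_k(h)$. □

### 2.1 Applications to Specific Kernel Families

From now on the outcomes lie in $[-1,1]$. Thus $\tau=2$, and $B^*\le\ell$ by taking $h=0$. For outcomes in $[-Y,Y]$, rescaling multiplies each price by $Y^2$. The proofs of the three theorems below are in Appendix A.

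**Predicting Nearly as Well as the Best Convex Combination of $d$ Kernels** Let $k_1,\dots,k_d$ be normalized kernels, whose Hilbert spaces may overlap. Take $g_j=k_j$ and the simplex $\Theta=\{\theta\ge0:\sum_j\theta_j\le1\}$, and write $\theta_0=1-\sum_{j\ge1}\theta_j$. Aronszajn's theorem on sums of kernels [2], minimized over the coefficients as in [17], gives
$$B^*=\inf_{h_j\in\mathcal H_{k_j}}\Big(\sqrt{L(h_1+\dots+h_d)}+\sum_{j=1}^d\|h_j\|_{k_j}\Big)^2. \tag{7}$$
Let $\mu_J$ be the Dirichlet$(\frac12,\dots,\frac12)$ law of $(\theta_0,\dots,\theta_d)$. It halves the leading term of the price.

**Theorem 3.** *With prior $\mu_J$, K-RIDGE-NET pays a price of at most $d\ln(1+B^*/d)+3d$ against the convex combinations of $k_1,\dots,k_d$.*

**Theorem 4.** *Let $d\ge1$, $n\ge8$ and $\ell\ge2dn$ be integers. There are $d$ normalized kernels on a finite set, and a distribution on data sequences of length $\ell$, such that every algorithm pays an expected price of at least*
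$$d\,(\ln n-2\ln\ln n-14)$$
*against their convex combinations. The algorithm may be randomized and may know the kernels and $\ell$.*

The optimal worst-case price is therefore $(1+o(1))\,d\ln(\ell/d)$ as $\ell/d\to\infty$. The price in (6) is within a factor $2+o(1)$ of it.

**Predicting Nearly as Well as the Best Mixture of Gaussian Widths** Let $\mathcal X$ be a subset of a Hilbert space, scaled to have diameter at most one. Let $k_s(x,x')=e^{-s|x-x'|^2}$.

**Theorem 5.** *Given $\ell\ge2$ and $\Lambda\ge3$, the following prices are attained in time polynomial in $\ell$ and $\ln\Lambda$.*

*(a) Against all $k_s$ with $s\in[0,\Lambda]$: $8\ln\ell+2\ln\ln\Lambda+O(1)$, deterministically.*

*(b) Against all mixtures $\int k_s\,d\omega(s)$, where $\omega$ is a probability measure on $[0,\Lambda]$: $O(\ln^2\ell\,\ln\Lambda)$ with probability $1-1/\ell$, or $(2\ln\ell\,\ln\Lambda)^{O(1)}$ deterministically.*

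The term in [10, Theorem 5] corresponding to (a) is $8\ln\ell+8\ln\Lambda+16\ln\mathcal S(h)+O(1)$, where $\mathcal S(h)\ge\|h\|$ is an auxiliary norm. Its efficient implementation requires patterns on a grid. Part (a) is a routine discretization of Theorem 1, whereas (b) uses the many-parameter results.

If distinct patterns are at least $\Delta$ apart, then (b) with $\Lambda=3+2\Delta^{-2}\ln\ell$ also covers all measures $\omega$ on $[0,\infty)$. By Schoenberg's theorem [24], these give every continuous radial kernel with unit diagonal that is positive definite in all dimensions.

## 3 Computing the Predictions of K-RIDGE-NET

As in [10], we reduce prediction to the relative approximation of integrals. Log-concavity then yields a randomized algorithm. The deterministic algorithm uses a prior that vanishes to high order on the boundary of $\Theta$. Under that prior the integrand is so close to a Gaussian that each further order of its expansion gains a factor $2d$ in accuracy. Each order costs only a factor $(2d)^3$ in time.

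### 3.1 Additional Loss from Approximate Integrals

Put $\delta_t=1/(8t(t+1))$ and $\tilde S_t=S_t+\mathrm{diag}(\delta_1,\dots,\delta_t)$. Define $\tilde\Phi_t$ and $\tilde V_t$ from $\tilde S_t$ as before. Then $0\le\tilde\Phi_t\le\min(\Phi_t,t/\delta_t)$.

**Lemma 3.** *Suppose that on trial $t$ we have relative $\delta_t/4$-approximations of $\int e^{-\tilde\Phi_t(\theta;y)/2}d\mu$, for all $y$ in a grid of $[-1,1]$ with mesh $\delta_t^2/(3\sqrt t)$. Then we can predict in polynomial time with total loss at most $V_\ell+1$. The normalizing constant of $\mu$ is not needed.*

*Proof.* In (4) we now have $\sigma^2\le1+\delta_t$, so the increment is at least $(y-\bar\gamma)^2-4\delta_t$. Therefore
$$\min_p\max_y\big[(y-p)^2-\tilde V_t(y)\big]\le4\delta_t-\tilde V_{t-1}.$$
Since $\tilde S_t\succeq\delta_tI$, both $\tilde\Phi_t$ and $\tilde V_t$ are $2\sqrt t/\delta_t$-Lipschitz in $y$. So the bracket is $3\sqrt t/\delta_t$-Lipschitz in each of $y$ and $p$.

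The approximations give $\tilde V_t$ on the grid within $\delta_t$, up to an irrelevant additive constant. Solve the minimax problem on the grid with these values. Rounding $y$ and $p$ costs $2\delta_t$, and the errors in the values cost another $2\delta_t$. Thus $(y_t-\hat y_t)^2\le\tilde V_t-\tilde V_{t-1}+8\delta_t$. Finally, $\sum_t8\delta_t\le1$ and $\tilde V_\ell\le V_\ell$. □

### 3.2 Randomized Integration

Let $\Theta$ be given by a membership oracle, an inner ball of radius $1/R_0$, and an outer ball of radius $R_0$. We use the following result [1, 16]. If $F:\Theta\to[0,W]$ is convex and can be evaluated, then a relative $\epsilon$-approximation of $\int_\Theta e^{-F}$ can be found with probability $1-\delta$ in time polynomial in $d$, $W$, $\ln R_0$, $1/\epsilon$ and $\ln(1/\delta)$.

**Theorem 6.** *For every linear family given in this way, there is a randomized algorithm that spends time polynomial in $d$, $t$, $\ln R_0$ and $\ln(1/\delta)$ on trial $t$. With probability $1-\delta$, for all $\ell$, its loss exceeds the bounds of Theorem 2 for the uniform prior by at most one.*

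*Proof.* The function $\tilde\Phi_t(\cdot\,;y)/2$ is convex and bounded by $t/\delta_t$. Approximate each integral in Lemma 3 with failure probability $\delta\delta_t$ divided by the size of the grid, and take a union bound. □

Linearity is unlikely to be dispensable. The next claim, proved in Appendix A, adapts an argument of [15].

**Claim 1.** *Consider the kernels $\exp(-\sum_i\alpha_i(x_i-x_i')^2)$, $\alpha\in[0,\infty)^d$, on $\{0,1\}^d$. If a polynomial-time algorithm has expected price at most $\mathrm{poly}(d)\,\ell^{1-c}$ for some $c>0$, then DNF formulas are PAC learnable in polynomial time.*

### 3.3 The Analytic Form of the Integrand and Its Critical Point

**Definition 2.** *A linear family is* explicit *if $\Theta=\{\theta:M(\theta)\succeq0\}\subseteq[-1,1]^d$, where $M$ is a given rational affine map into symmetric $\nu\times\nu$ matrices, and a rational $\theta^\circ$ with $M(\theta^\circ)\succ0$ is given. Its* size *is the bit length of these data.*

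The simplex is explicit, with $M=\mathrm{diag}(\theta_0,\dots,\theta_d)$. For an explicit family, $\lambda\ge4$ and $c\in\mathbb R^d$, consider the convex function
$$F(\theta)=\tfrac12\tilde\Phi_t(\theta;y)-\lambda\ln\det M(\theta)+c^\top\theta, \tag{8}$$
with $F=\infty$ outside the interior of $\Theta$.

**Lemma 4.** *At every interior point $\theta$ we can compute an invertible matrix $T$ and a vector $b$ such that, for $|\xi|<\sqrt\lambda$,*
$$F(\theta+T\xi)=F(\theta)+b^\top\xi+\frac{|\xi|^2}2+\sum_{k\ge3}F_k(\xi),\qquad|F_k(\xi)|\le\frac{|\xi|^2}2\Big(\frac{|\xi|}{\sqrt\lambda}\Big)^{k-2},$$
*where $F_k$ is a homogeneous polynomial of degree $k$.*

*Proof.* Take Cholesky factorizations $M(\theta)=AA^\top$ and $\tilde S_t(\theta)=QQ^\top$. Put $z=Q^{-1}\mathbf y$, and define the linear maps
$$H(u)=A^{-1}M(\theta+u)A^{-\top}-I,\qquad E(u)=Q^{-1}\tilde S_t(\theta+u)Q^{-\top}-I.$$
As $\Theta$ is bounded, $H(u)\ne0$ for $u\ne0$. Both points $\theta\pm u/\|H(u)\|$ lie in $\Theta$, where $\tilde S_t\succeq0$. Hence $\|E(u)\|\le\|H(u)\|$.

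For $\|H(u)\|<1$ we may therefore expand $(I+E)^{-1}$ and $\ln\det(I+H)$. The part of $F(\theta+u)$ of degree $k\ge2$ is
$$(-1)^k\Big(\tfrac12z^\top E^kz+\tfrac\lambda k\operatorname{tr}H^k\Big). \tag{9}$$
For $k=2$ this is the positive definite form $\frac12(|Ez|^2+\lambda\|H\|_F^2)$. For general $k$, its absolute value is at most that form times $\|H\|^{k-2}$. Choose $T$ so that the form equals $|\xi|^2/2$ at $u=T\xi$. Then $\|H\|\le|\xi|/\sqrt\lambda$. □

**Lemma 5.** *For $\zeta\in(0,1)$, a point with $|b|\le\zeta$ can be found in time polynomial in the size, $t$, $\lambda$, $|c|$ and $1/\zeta$.*

*Proof.* We use damped Newton steps [18], starting at $\theta^\circ$. While $|b|>\zeta$, move by $\xi=-\zeta b/(2|b|)$. The terms of degree at least two in Lemma 4 total at most $|\xi|^2$, so $F$ falls by at least $\zeta^2/4$.

It remains to see that $F(\theta^\circ)-\inf F$ is polynomially bounded. We have $0\le\tilde\Phi_t\le t/\delta_t$ and $|c^\top\theta|\le\sqrt d\,|c|$. Both $\sup_\Theta\ln\det M$ and $-\ln\det M(\theta^\circ)$ are at most polynomial in the size. □

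### 3.4 Deterministic Integration

**Theorem 7.** *There is an absolute constant $C_0$ with the following property. If $\epsilon\in(0,\frac12)$ and $\lambda\ge C_0d^2(d+\ln\frac1\epsilon)^3$, then a relative $\epsilon$-approximation of $\int_\Theta e^{-F}$ can be computed deterministically in time polynomial in the size, $t$, $\lambda$, $|c|$ and $1/\epsilon$.*

The proof is in Appendix A. Combining it with Lemma 3 gives deterministic predictions.

**Theorem 8.** *Given $\ell\ge3$, there are deterministic algorithms with the following guarantees.*

*(a) For an explicit linear family, the loss is at most $\Phi^*+O(\nu d^2(d+\ln\ell)^3\ln\ell)$, and the time is polynomial in the size and $\ell$.*

*(b) For convex combinations of $d$ normalized kernels, the price is at most $d\ln\ell+O(d\ln\ln\ell+d^8)$, and the time is polynomial in $d$ and $\ell$.*

*Proof of (a).* Take the least $\lambda$ allowed by Theorem 7 for $\epsilon=\delta_\ell/4$, and the prior with density proportional to $\det M(\theta)^\lambda$. For $\theta,\theta'\in\Theta$ we have $M((1-s)\theta+s\theta')\succeq sM(\theta')$. A change of variables shows that this prior has exponent $d+\lambda\nu$. Apply (5) with $\Phi^*\le\Phi_\ell[0]\le\ell$, then Lemma 3 and Theorem 7. Part (b) is proved in Appendix A. □

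These running times have high degree. We do not know whether the price of Theorem 3 can be attained in polynomial time without an additive term such as $d^8$.

## A Additional Proofs

**Lemma 6.** *Let $c_0,\dots,c_d\ge0$ have sum $C$, and put $U(C)=C^2+d\ln(1+C^2/d)+3d$. Then*
$$\int\exp\Big(-\sum_{j=0}^d\frac{c_j^2}{2\theta_j}\Big)d\mu_J\ge e^{-U(C)/2}.$$

*Proof.* The function $f_c(u)=u^{-1/2}e^{-c^2/(2u)}$ has Laplace transform $\sqrt{\pi/s}\,e^{-c\sqrt{2s}}$. Hence the convolution $f_{c_0}*\dots*f_{c_d}$, which is continuous on $(0,\infty)$, depends only on $C$ and $d$. Its value at $1$ is our integral, up to the Dirichlet normalizing constant. We may therefore assume that $c_0=C$ and that the other $c_j$ vanish.

Under $\mu_J$, the variable $1/\theta_0$ is distributed as $1+\chi_d^2/G^2$, where $G$ is an independent standard normal variable. The integral is thus
$$e^{-C^2/2}\,\mathbb E(1+C^2/G^2)^{-d/2}\ge e^{-C^2/2}(1+C^2/d)^{-d/2}\Pr(|G|\ge\sqrt d).$$
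By a shift of variable and Jensen's inequality, $\Pr(|G|\ge\sqrt d)=e^{-d/2}\,\mathbb Ee^{-\sqrt d|G|}\ge e^{-3d/2}$. □

*Proof (of Theorem 3).* Lemmas 1 and 6 give $V_\ell\le U(C)$ for every choice of the $h_j$. Take the infimum using (7), and apply (2). □

*Proof (of Theorem 4).* Put $N=dn$. We may assume $\ell=2N$, since further trials can present outcome $0$ at a pattern on which all the kernels vanish. The first $N$ trials will carry pure noise. The later patterns are correlated with that noise, so that the kernel coefficients act as the weights of a linear regression.

*The kernels.* The patterns are the integers $s\in\{1,\dots,N\}$ and the triples $(t,a,\sigma)$ with $t\in\{1,\dots,N\}$, $a\in\{\pm1\}^N$ and $\sigma\in\{\pm1\}^d$. With $e_1,\dots,e_{2N}$ orthonormal, let $k_j$ have the unit feature vectors
$$\phi_j(s)=e_s,\qquad\phi_j(t,a,\sigma)=\frac{\sigma_j}{\sqrt{nN}}\sum_{s=1}^Na_se_s+\sqrt{1-\tfrac1n}\;e_{N+t}.$$

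*The data.* Put $\rho=(\ln n)^{-1/2}$ and $\kappa=1/(2\ln n)\le\frac14$. Draw $a,\sigma_1,\dots,\sigma_N$ uniformly, and draw $w_1,\dots,w_d$ from the density $\frac2\kappa\sin^2(\pi w/\kappa)$ on $[0,\kappa]$, all independently. Let $m_t=w^\top\sigma_t/\sqrt d$, and let $\bar m_t$ be $m_t$ clipped to $[-\rho,\rho]$.

Trial $s\le N$ presents $(s,a_s)$. Trial $N+t$ presents the pattern $(t,a,\sigma_t)$ and a fresh outcome $y'_t\in\{\pm1\}$ with mean $\bar m_t$. Hoeffding's inequality gives $\Pr(|m_t|>u)\le2e^{-u^2/(2\kappa^2)}$. Integrating this tail yields
$$\mathbb E(m_t-\bar m_t)^2\le4\kappa^2e^{-\rho^2/(2\kappa^2)}\le n^{-2}. \tag{10}$$

*The comparator.* Put $\theta_j=w_j/d$, $\eta=\sum_j\theta_j\le\kappa$ and $b_t=(y'_t-m_t)/(1-\eta/n)$. Define
$$v=\sum_sa_se_s+\sqrt{1-\tfrac1n}\sum_tb_te_{N+t},\qquad h_j=\theta_j\langle v,\phi_j(\cdot)\rangle .$$
The function $h=\sum_jh_j$ takes the value $\eta a_s$ on trial $s$ and the value $m_t+\eta(1-\frac1n)b_t$ on trial $N+t$. Its residuals are therefore $(1-\eta)a_s$ and $(1-\eta)b_t$. Also $\sum_j\|h_j\|_{k_j}\le\eta|v|$. By (7) and the convexity of the square,
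$$B^*\le(1-\eta)(N+|b|^2)+\eta\big(N+(1-\tfrac1n)|b|^2\big)=N+\frac{\sum_t(y'_t-m_t)^2}{1-\eta/n}.$$
Since $1/(1-\eta/n)\le1+1/n$ and $\mathbb E(y'_t-m_t)^2\le(1+\kappa)^2\le2$, we obtain
$$\mathbb EB^*\le N+\sum_t\mathbb E(y'_t-m_t)^2+2d. \tag{11}$$

*The learner.* We may assume that its predictions lie in $[-1,1]$. Its expected loss on the first $N$ trials is at least $N$. If it predicts $p_t$ on trial $N+t$, then (10) and Cauchy–Schwarz give
$$\mathbb E(y'_t-p_t)^2-\mathbb E(y'_t-m_t)^2=\mathbb E(p_t-\bar m_t)^2-\mathbb E(m_t-\bar m_t)^2\ge\mathbb E(p_t-m_t)^2-\frac5n. \tag{12}$$
The vector $\sigma_t$ has identity covariance and is independent of $w$ and the earlier trials. Hence
$$\mathbb E(p_t-m_t)^2\ge\frac1d\sum_j\mathbb E\operatorname{Var}(w_j\mid\text{earlier trials}).$$

The van Trees inequality [9] bounds the mean squared error of any estimator from below by $1/(I+J)$. Here $I$ is the expected Fisher information of the data and $J$ is that of the prior. It requires an absolutely continuous likelihood and an absolutely continuous prior density vanishing at its endpoints, as we have here.

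Apply it to $w_j$, conditionally on the other weights and the vectors $\sigma$. Then $J=4\pi^2/\kappa^2=16\pi^2\ln^2n$, and each of $y'_1,\dots,y'_{t-1}$ contributes at most $1/(d(1-\rho^2))$ to $I$. Thus
$$\sum_{t=1}^N\mathbb E(p_t-m_t)^2\ge\sum_{t=0}^{N-1}\frac{1-\rho^2}{t/d+J}\ge(1-\rho^2)\,d\ln\Big(1+\frac nJ\Big)\ge d\Big(\ln\frac nJ-1\Big),$$
where the last step uses $\ln(1+n/J)\le\ln n=\rho^{-2}$. With (11) and (12), the expected price is at least $d(\ln(n/J)-8)$. Finally, $\ln(16\pi^2)<6$. □

*Proof (of Theorem 7).* It suffices to obtain relative error $O(\epsilon)$ with an absolute constant. Put $R^2=200(d+\ln\frac1\epsilon)$. For large enough $C_0$ we have $\sqrt\lambda\ge2dR^3$. By Lemma 5, find $\theta$ with $|b|\le\epsilon/R$, and set $G(\xi)=F(\theta+T\xi)-F(\theta)$. The required integral is $e^{-F(\theta)}|\det T|\int e^{-G}$.

On the ball $\mathcal B=\{|\xi|\le R\}$, Lemma 4 gives
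$$|b^\top\xi|\le\epsilon,\qquad\sum_{k\ge3}(2d)^{k-2}|F_k(\xi)|\le\frac{R^2}2\sum_{j\ge1}R^{-2j}\le1. \tag{13}$$
In particular, $|G(\xi)-|\xi|^2/2|\le1$ on $\mathcal B$. Put $I_0=\int_{\mathcal B}e^{-|\xi|^2/2}d\xi$. Then $\int e^{-G}\ge I_0/e$, so additive errors of $O(\epsilon I_0)$ are acceptable.

*Outside the ball.* Convexity and $G(0)=0$ give $G(\xi)\ge(|\xi|/R)(R^2/2-1)\ge R|\xi|/4$ for $|\xi|\ge R$. With $v_d$ the volume of the unit ball, this region contributes at most
$$e^{-R^2/8}\int e^{-R|\xi|/8}d\xi=e^{-R^2/8}\,v_d\,d!\,(8/R)^d .$$
Integrating over $|\xi|\le\sqrt d$ shows that $I_0\ge v_d(d/e)^{d/2}$. The ratio of the two quantities is at most $e^{-R^2/8}(8\sqrt{ed}/R)^d\le\epsilon$.

*Inside the ball.* Dropping $b^\top\xi$ changes the integral by $O(\epsilon I_0)$. Expand $\exp(-\sum_{k\ge3}F_k)$ into terms $\pm F_{k_1}\cdots F_{k_j}/j!$, and give each term the weight $\sum_i(k_i-2)$. By (13), the absolute values of the terms, each multiplied by $(2d)^{\text{weight}}$, sum to at most $e$.

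Let $P_n$ collect the terms of weight $n$. Put $m=\lceil\ln(1/\epsilon)/\ln(2d)\rceil$ and $P=P_0+\dots+P_m$. Then $P$ is within $e\epsilon$ of the exponential throughout $\mathcal B$. It remains to compute $\int_{\mathcal B}Pe^{-|\xi|^2/2}d\xi$.

*Computation.* Since $k\le3(k-2)$ for $k\ge3$, the degree of $P$ is at most $3m$. The number of monomials of degree at most $3m$ is at most $(d+1)^{3m}\le(2d/\epsilon)^3$. Thus (9) and the recurrence
$$P_0=1,\qquad nP_n=-\sum_{i=1}^niF_{i+2}P_{n-i}$$
give all coefficients of $P$ in polynomial time.

A monomial $\prod_i\xi_i^{a_i}$ integrates to zero unless all $a_i$ are even. In that case polar coordinates give the value
$$(2\pi)^{d/2}\prod_i(a_i-1)!!\;\Pr\big(\chi^2_{d+\sum_ia_i}\le R^2\big).$$
We approximate these probabilities to relative error $\epsilon$ with $O(R^2)$ terms of the positive series
$$\Pr(\chi_n^2\le R^2)=e^{-R^2/2}\sum_{i\ge0}\frac{(R^2/2)^{n/2+i}}{\Gamma(n/2+i+1)}.$$
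The error factor depends only on the degree of the monomial. The absolute values of the homogeneous parts of $P$ sum to at most $e$ on $\mathcal B$, so the total error from this step is at most $e\epsilon I_0$. □

*Proof (of Theorem 8(b)).* If $\ell\le(2d)^d$, part (a) with $\nu=d+1$ gives the price $O(d^7\ln^4(2d))=O(d^8)$. Assume from now on that $\ell>(2d)^d$. We imitate $\mu_J$ by a mixture of priors to which Theorem 7 applies.

Take $\lambda$ as in (a). Put $u_0=1/(13\ell^3)$, $K=\lceil\lambda\ln(1/u_0)\rceil$ and $s_i=e^{i/\lambda}$. Define
$$f(u)=\sum_{i=0}^K\sqrt{s_i}\,\big(s_iu\,e^{1-s_iu}\big)^\lambda,$$
and let $\mu$ have density proportional to $\prod_{j=0}^df(\theta_j)$.

*Time.* This product is a positive combination of $(K+1)^{d+1}$ functions $\det M(\theta)^\lambda e^{-c^\top\theta}$, each with $|c|$ polynomial in $\ell$. Since $d\le\log_2\ell$, we have $K+1\le(2\ln\ell)^{O(1)}$. Moreover, $(2\ln\ell)^d\le2^dd!\,\ell\le\ell^2$. So there are $\ell^{O(1)}$ terms, with an absolute exponent. Relative approximations are preserved by positive combinations, so Theorem 7 and Lemma 3 apply.

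*Loss.* For all $v>0$ we have $\sqrt v\,(ve^{1-v})^\lambda\le v^{3/2}e^{1-v}\le2$. Hence $\sqrt uf(u)\le2(K+1)$. For $u\in[u_0,1]$, some $s_iu$ lies in $[1,e^{1/\lambda}]$, which gives $\sqrt uf(u)\ge e^{-2}$. Consequently
$$\mu\ge(2e^2(K+1))^{-(d+1)}\mu_J\quad\text{on the set }\{\min_j\theta_j\ge u_0\}.$$

Take $c_j$ as in Lemma 1, with sum $C$. Since $h=0$ is available, we may assume $C^2\le\ell$. Put $c_j'=c_j+1/\ell$, with sum $C'$. As $d+1\le\ell$, we have $C'^2\le\min(4\ell,\,C^2+3(d+1))$ and $U(C')\le2C'^2+3d\le11\ell$.

Apply Lemma 6 to the $c'_j$. Where $\min_j\theta_j<u_0$, its integrand is at most $e^{-13\ell/2}\le\frac12e^{-U(C')/2}$. The remaining region therefore contributes at least $\frac12e^{-U(C')/2}$. By Lemma 1,
$$V_\ell\le U(C')+2\ln2+2(d+1)\ln(2e^2(K+1))\le C^2+d\ln\ell+O(d\ln\ln\ell).$$
Take the infimum using (7). □

**Lemma 7.** *Let $k$ be a normalized kernel, and let $g$ be symmetric with $|g-k|\le\ell^{-2}$ on all pairs of patterns. Then $S_\ell[(1-\frac1\ell)g]\succeq(1-\frac1\ell)S_\ell[k]+\ell^{-2}I$.*

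*Proof.* The left side equals $\frac1\ell I+(1-\frac1\ell)S_\ell[g]$, and $\|S_\ell[g]-S_\ell[k]\|\le1/\ell$. □

*Proof (of Theorem 5).* The case $\ell=2$ is trivial. Write $u=|x-x'|^2\in[0,1]$. Suppose that every scaled comparison kernel $\eta k$, $\eta\in[0,1]$, is within $\ell^{-2}$ of some $g$ for which $(1-\frac1\ell)g$ is a unit of the network. Then (1) and Lemmas 1 and 7 give
$$\Phi^*\le B^*/(1-1/\ell)\le B^*+2. \tag{14}$$

(a) The derivative of $e^{-su}$ with respect to $\ln(1+s)$ has absolute value $(1+s)ue^{-su}\le(1+su)e^{-su}\le1$. So it suffices to round $\eta$ and $\ln(1+s)$ to the nearest multiples of $\ell^{-2}$. This leaves $O(\ell^4\ln\Lambda)$ units. With the uniform prior on them the integrals are finite sums, and $V_\ell\le\Phi^*+8\ln\ell+2\ln\ln\Lambda+O(1)$. Apply (14) and Lemma 3.

(b) Cover $[0,\Lambda]$ by $J_0=[0,1]$ and $J_i=[2^{i-1},2^i]$ for $1\le i\le m=\lceil\log_2\Lambda\rceil$. For $s\in J_i$ put $z=1-2^{-i}s\in[0,\beta_i]$, where $\beta_0=1$ and $\beta_i=\frac12$ otherwise. With $p_j(v)=e^{-v}v^j/j!$,
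$$e^{-su}=\sum_{j\ge0}z^jp_j(2^iu).$$
Let $q=2\lceil\log_2\ell\rceil$. The terms with $j>q$ sum to at most $2^{-q}\le\ell^{-2}$. For $i\ge1$ this follows from $z\le\frac12$. For $i=0$ it follows from $\sum_{j>q}p_j(u)\le1/(q+1)!$.

Let $\Theta$ consist of the vectors $\theta_{ij}=\int z^jd\omega_i(z)$, for $0\le i\le m$ and $0\le j\le q$. Here the $\omega_i$ are nonnegative measures on $[0,\beta_i]$ whose masses sum to at most one. Set
$$g_\theta=\Big(1-\frac1\ell\Big)\sum_{i,j}\theta_{ij}\,p_j(2^iu).$$
The sum is within $\ell^{-2}$ of the normalized Gaussian mixture defined by the $\omega_i$. So $g_\theta$ is admissible by Lemma 7, and (14) holds.

By the truncated Hausdorff moment theorem [23, Chapter 10], numbers $a_0,\dots,a_q$ with $q$ even are the moments of a nonnegative measure on $[0,\beta]$ exactly when
$$(a_{j+j'})_{0\le j,j'\le q/2}\succeq0\quad\text{and}\quad(\beta a_{j+j'+1}-a_{j+j'+2})_{0\le j,j'<q/2}\succeq0.$$
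These blocks and the entry $1-\sum_i\theta_{i0}$ form $M(\theta)$. Taking each $\omega_i$ to be Lebesgue measure divided by $m+2$ gives a rational $\theta^\circ$ with $M(\theta^\circ)\succ0$.

The family is thus explicit, with $d,\nu=O(\ln\ell\,\ln\Lambda)$ and size polynomial in $d$. The least eigenvalue of $M(\theta^\circ)$ is at least $2^{-\mathrm{poly}(d)}$, so $\Theta$ contains a ball of radius $2^{-\mathrm{poly}(d)}$ about $\theta^\circ$. Theorems 6 and 8(a) now give the two prices.

For the remark on separated patterns, move the mass of $\omega$ above $\Lambda$ to $\Lambda$. This changes the kernel by at most $e^{-\Lambda\Delta^2}\le\ell^{-2}$. One more use of Lemma 7 replaces (14) by $\Phi^*\le B^*(1-1/\ell)^{-2}\le B^*+6$. □

*Proof (of Claim 1).* The indicator of a conjunction is a pointwise limit of unit-norm functions $k_\alpha(x^\circ,\cdot)$. Here $x^\circ$ satisfies the conjunction, $\alpha_i\to\infty$ on its variables, and $\alpha_i=0$ elsewhere.

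Let $f$ be a $\pm1$-valued DNF with $m$ terms, fix any distribution on patterns, and put $\beta=1/(3m)$. Either $\Pr(f=-1)\ge\frac23$, or some term holds with probability at least $\beta$. So $\mathbb Efh_0\ge\beta$, where $h_0$ is the constant $-1$ or the indicator of that term. Then $\mathbb E(f-\beta h_0)^2\le1-\beta^2$. On independent examples this gives $\mathbb EB^*\le\ell(1-\beta^2)+2\sqrt\ell+1$.

For a suitable $\ell$ polynomial in $d$ and $m$, the clipped predictor of a uniformly random trial therefore has expected square loss at most $1-\beta^2/2$. Its expected correlation with $f$ is at least $\beta^2/4$, and thresholding at a uniform point of $[-1,1]$ preserves this correlation. Repeating and testing gives a polynomial-time weak learner, which boosting [22] converts into a PAC learner. □
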